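# Model-Fitting and Local Controller Optimization over a Continuum of Hypotheses - Exact Convergence in Finitely Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A common loop in model-based reinforcement learning (RL) fits a model, computes a locally optimal controller for it, and runs that controller with small random perturbations. Wüthrich & Schölkopf (2018) proved convergence to a true local optimum for deterministic dynamics from a known finite set. We prove it for all continuous families definable in an o-minimal structure, and for countable unions of such families. This includes neural networks of unknown size with arbitrary real weights. An exact local optimum is reached after finitely many rounds almost surely, with an exponential tail. The fit must be suitably regularized, and the perturbation radius must exceed the radius of local optimality. We show that this threshold is sharp. For hidden noise and misspecified models, we give a necessary and sufficient condition for exact convergence.

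## 1. Introduction

Many model-based RL methods alternate between fitting a dynamics model and optimizing a controller locally on it. The current model then decides where the next data are collected, so a wrong model may steer the experiments away from its own errors.

Wüthrich & Schölkopf (2018, Lemma 4.1) showed that random perturbations prevent this for finite hypothesis sets. The probability that their algorithm returns an $\epsilon$-local optimum of the true system tends to one. Their proof uses finiteness twice: only finitely many models can be discarded, and the nonzero probabilities of discarding them have a positive minimum. Both facts fail for the model classes used in practice. After any finite number of rollouts, a ReLU network can fit the data exactly and still have a spurious optimum between the samples.

We show that the conclusion survives, with no approximation in the notion of optimality.

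- For every *tame* class, which covers the usual neural networks, there is a penalty such that choosing a consistent model of least penalty gives exact convergence in finitely many rounds (Theorem 4.1). This holds for every true parameter, cost and local optimizer, and every perturbation radius $\rho>\epsilon$. Random initial states and random policies are allowed.
- For $\rho\le\epsilon$, there is a tame class on which every rule for choosing a consistent model fails (Theorem 4.4). The regularity assumptions cannot be dropped, and the norm of the parameters is not a valid penalty in general (Proposition 4.5).
- Wüthrich & Schölkopf ask about stochastic systems and about classes that miss the true dynamics. For bounded costs and dominated noise, we determine exactly when their conclusion is attainable (Theorem 4.6).

## 2. Related Work

In adaptive control, Borkar & Varaiya (1979) showed for finite parameter sets that certainty equivalence identifies a system only under the limiting controller. Slivkins et al. (2025) characterize the success of greedy learning on finite classes, and treat infinite classes with finitely many actions under a margin condition. Guarantees for general dynamics are also known given a good exploration distribution (Ross & Bagnell, 2012) or persistent excitation (Muehlebach et al., 2025).

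In model-based RL, Luo et al. (2019) obtain local convergence by optimizing a lower bound on the return. Dong et al. (2021) find approximate second-order stationary points, with a sample complexity governed by the sequential Rademacher complexity of the class. Pfrommer et al. (2023) find approximate stationary points with locally linear models. These finite-sample guarantees concern approximate optima and rest on smoothness or discrepancy assumptions. We obtain exact optima in finite time without differentiability. On the other hand, their bounds are polynomial in the problem parameters, and we make no such claim for our constants.

In identification, Sontag (2002) showed that $2p+1$ generic experiments suffice for an analytic family with $p$ parameters. See Amir et al. (2023) and Grohs & Trödler (2026) for extensions and applications. This fails for shallow ReLU networks, where the samples must be tailored to the network (Xia & Xu, 2025). Stock & Gribonval (2023) and Bona-Pellissier et al. (2022) give conditions for local identifiability of deep ReLU networks. Here we need a statement that is global, covers degenerate parameters, and applies to adaptively collected data. Lemma 4.2 provides it. The rank used in its proof is a version of the functional dimension of Grigsby et al. (2022). A model-theoretic relative of the lemma is the description of definable functions in dense pairs by van den Dries (1998b).

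Choosing the simplest consistent hypothesis goes back to Gold (1967). Theorem 4.6 adapts the maximin-volume criterion of Hanneke & Wang (2024) to exact local optimality, using a test of power one in the sense of Robbins (1970).

## 3. Problem Statement

A control problem consists of

- a horizon $T$ and policies $\pi_\theta$ with $\theta\in\mathbb R^d$,
- a Borel cost function on trajectories $(x_{1:T},u_{1:T})\in\mathbb R^n$,
- a class $H$ of dynamics which contains the unknown true dynamics $f$,
- a *recorded* noise variable $\xi\sim\nu$, drawn afresh in each rollout, such as a random initial state or the random numbers of the policy.

The noise takes values in an open, possibly unbounded box $\Xi\subseteq\mathbb R^e$, and $\nu$ gives positive mass to every nonempty open subset of $\Xi$. The deterministic case is $e=0$. Let $F_h(\theta,\xi)$ be the trajectory under dynamics $h$, and let $J_h(\theta)=\mathbb E\,\mathrm{cost}(F_h(\theta,\xi))$, which we assume finite.

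We write $B(\theta,r)$ for the open Euclidean ball and $\mathrm{ball}(r)$ for the uniform law on $B(0,r)$. Following Wüthrich & Schölkopf, the set of $\epsilon$-local optima is

$$\mathrm{Opt}(h)=\{\theta:\ \mathbb P(J_h(\theta)\le J_h(\theta+\delta))=1\},\qquad \delta\sim\mathrm{ball}(\epsilon).$$

The optimizer $\mathrm{loc\_opt}_\epsilon(h)$ returns a point of $\mathrm{Opt}(h)$ in a fixed bounded set $\Theta$. Boundedness is automatic in the finite setting, and we show below how to remove it. The optimizer may be randomized and may depend on the past. It is *warm-started* if it keeps the previous controller whenever that controller lies in $\mathrm{Opt}(h)$. All choices of an algorithm are assumed measurable in its observations and internal randomness.

Fix an o-minimal structure on the real field, with real constants allowed. An example is the structure generated by polynomials and $\exp$ (Wilkie, 1996).

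**Definition 3.1.** A family $\{h_w:w\in W\}$ with $W\subseteq\mathbb R^p$ is *tame* if the map $(w,\theta,\xi)\mapsto F_{h_w}(\theta,\xi)$ is continuous and definable. A class is *tame* if it is contained in a countable union of tame families.

Dynamics, policies and initial states built from sums, products, maxima, tanh, sigmoids and softmax give tame families. There are countably many architectures. Hence, for a policy of this kind, the dynamics networks of all widths and depths form a single tame class.

We use three standard facts (van den Dries, 1998a).

- **(F1)** Sets described by first-order formulas in definable sets are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** A definable set of dimension $m$ is a finite union of cells, each definably homeomorphic to an open subset of some $\mathbb R^{m'}$ with $m'\le m$. For a definable subset of $\mathbb R^m$, having empty interior, having dimension less than $m$, and being Lebesgue null are equivalent.
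- **(F3)** A definable map on an open set is $C^1$ on a dense open definable subset.

## 4. Algorithm

Algorithm 1 is the loop of Wüthrich & Schölkopf with two design choices made explicit. A penalty $\Omega:H\to\{1,2,\dots\}$ orders the hypotheses, and the perturbation radius $\rho$ may differ from $\epsilon$.

> **Algorithm 1**
>
> **input:** $H,\ \Omega,\ \mathrm{loc\_opt}_\epsilon,\ \rho$, and rollout access to $f$
>
> **initialize:** $H^1\leftarrow H$
>
> **for** $k=1,2,\dots$ **do**
>
> 1. $h^k\leftarrow$ any minimizer of $\Omega$ on $H^k$
> 2. $\theta^k\leftarrow\mathrm{loc\_opt}_\epsilon(h^k)$
> 3. draw $\delta^k\sim\mathrm{ball}(\rho)$, and execute $\theta^k$ and $\theta^k+\delta^k$
> 4. $H^{k+1}\leftarrow$ members of $H^k$ which reproduce both rollouts, given the recorded noise

**Theorem 4.1.** *Let $H$ be tame and $\rho>\epsilon$. There are a penalty $\Omega$ and positive numbers $q_1,q_2,\dots$, independent of the cost and the optimizer, such that the following hold for every $f\in H$, every integer $L\ge\Omega(f)$ and every $K\ge1$.*

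*(a) The probability that $\theta^k\notin\mathrm{Opt}(f)$ in $K$ or more rounds is at most*

$$2^L\exp(-q_LK/2). \tag{1}$$

*In particular, almost surely $\theta^k\in\mathrm{Opt}(f)$ for all but finitely many $k$, and $\mathbb P(\theta^K\in\mathrm{Opt}(f))\to1$.*

*(b) If the optimizer is warm-started, then except with probability at most (1), $\theta^K\in\mathrm{Opt}(f)$ and $\theta^k=\theta^K$ for all $k\ge K$.*

The proof has four steps. The first finds a substitute for finiteness.

### Finitely many open sets expose all wrong hypotheses

Let $V\subseteq\mathbb R^d\times\Xi$ be an open box. We call a set $N$ of hypotheses *rigid on $V$* if for every continuous $g:V\to\mathbb R^n$ there are finitely many nonempty open subsets of $V$, called *witnesses*, with the following property:

> If $h\in N$ and $F_h$ differs from $g$ somewhere on $V$, then $F_h$ differs from $g$ at every point of some witness.

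Subsets and finite unions of rigid sets are rigid. A witness can always be replaced by a nonempty open subset of itself.

**Lemma 4.2.** *Every tame family is a countable union of sets which are rigid on $V$.*

*Proof.* Write $z=(\theta,\xi)$ and $F(w,z)=F_{h_w}(z)$. We use induction on $\dim W$. By (F2) we may assume that $W$ is open in $\mathbb R^m$. If $m=0$ there is one hypothesis, and the open set where it differs from $g$, if nonempty, is the only witness needed.

Let $m\ge1$. By (F3), $F$ is $C^1$ on a dense open definable set $A\subseteq W\times V$. Its complement is null by (F2). Put

$$Z_w=\{z\in V:(w,z)\notin A\},\qquad W_0=\{w:Z_w\text{ has nonempty interior}\}.$$

The set $W_0$ is definable, and it is null by Fubini's theorem. For $w\notin W_0$, the set $Z_w$ is null. Define

$$\Lambda(w)=\operatorname{span}\{\nabla_wF_i(w,z):\ (w,z)\in A,\ 1\le i\le n\}.$$

For $0\le r\le m$, the set $\{w\in W\setminus W_0:\dim\Lambda(w)=r\}$ is definable by (F1). Let $W'$ be the union of the interiors of these sets. Then $W\setminus W'$ is a finite union of definable sets with empty interior. It has dimension less than $m$, so the induction hypothesis covers it.

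The open set $W'$ is a countable union of compact sets, and we show that every compact subset is rigid. Fix $g$. By compactness, it suffices to find finitely many witnesses that work in a neighborhood of a given $w_0\in W'$.

If $F(w_0,z_0)\ne g(z_0)$ for some $z_0$, then by continuity $F(w,z)\ne g(z)$ on a product neighborhood of $(w_0,z_0)$. One witness then suffices. So assume that $F(w_0,\cdot)=g$ on $V$.

Let $r=\dim\Lambda(w_0)$. Choose indices $i_j$ and points $z_j\notin Z_{w_0}$ such that the vectors $\nabla_wF_{i_j}(w_0,z_j)$, $j\le r$, form a basis of $\Lambda(w_0)$. Complete them to a basis of $\mathbb R^m$ by the rows of a matrix $P$. For $\zeta=(\zeta_1,\dots,\zeta_r)$ set

$$\Psi_\zeta(w)=\big(F_{i_1}(w,\zeta_1),\dots,F_{i_r}(w,\zeta_r),\,Pw\big).$$

Its Jacobian $D$ at $w=w_0$, $\zeta=(z_1,\dots,z_r)$ is invertible. Choose $b>0$ and open neighborhoods $O_j$ of $z_j$ so small that

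- the closed ball $\bar B=\bar B(w_0,b)$ lies in $W\setminus W_0$, and $\dim\Lambda=r$ on it,
- $\bar B\times O_j\subseteq A$ for every $j$,
- for all $\zeta\in O_1\times\dots\times O_r$, the Jacobian of $\Phi_\zeta=D^{-1}\Psi_\zeta$ is within operator norm $1/2$ of the identity on $\bar B$.

By the quantitative inverse function theorem, each $\Phi_\zeta$ is $3/2$-Lipschitz and maps $B(w_0,b)$ diffeomorphically onto a set containing $B(\Phi_\zeta(w_0),b/2)$.

We claim that $O_1,\dots,O_r$ are witnesses for $B(w_0,b/3)$. Let $w$ lie in this ball, and suppose that each $O_j$ contains a point $\zeta_j$ with $F(w,\zeta_j)=g(\zeta_j)$. We must show that $F(w,\cdot)=g$ on $V$. The formula

$$\gamma(s)=\Phi_\zeta^{-1}\big((1-s)\Phi_\zeta(w_0)+s\Phi_\zeta(w)\big),\qquad s\in[0,1],$$

gives a definable $C^1$ path in $\bar B$ from $w_0$ to $w$. The first $r$ coordinates of $\Psi_\zeta(\gamma(s))$ are affine in $s$ and take equal values at both ends, so they are constant. Hence $\gamma'(s)$ is orthogonal to the $r$ vectors $\nabla_wF_{i_j}(\gamma(s),\zeta_j)$. These vectors are independent and lie in the $r$-dimensional space $\Lambda(\gamma(s))$, so they span it. Therefore

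$$\frac{d}{ds}F(\gamma(s),z)=0\quad\text{whenever }(\gamma(s),z)\in A. \tag{2}$$

Every $Z_{\gamma(s)}$ is null. By Fubini's theorem, for almost every $z$ the set $\{s:(\gamma(s),z)\notin A\}$ is null. This set is definable, hence finite by (F1). For such $z$, continuity and (2) give $F(w,z)=F(w_0,z)=g(z)$. Continuity in $z$ extends the equality to all of $V$. □

### Construction of the penalty

Cover the closure of $\Theta+B(0,\epsilon)$ by finitely many open cubes $Q$ of diameter less than $\rho-\epsilon$. We call the sets $Q\times\Xi$ *regions*. From now on, let $O_1,O_2,\dots$ be a countable base of nonempty open subsets of $\mathbb R^d\times\Xi$.

By Lemma 4.2, for each region $H$ is the union of an increasing sequence of rigid sets. Intersecting these sequences termwise gives sets $N_1\subseteq N_2\subseteq\cdots$ with union $H$, each rigid on every region. Let $j(h)$ be the first index with $h\in N_{j(h)}$.

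Define $\Omega(h)$ as the least positive integer $\ell$ such that, on every region, the witnesses for $N_{j(h)}$ against $g=F_h$ can be taken from $O_1,\dots,O_\ell$. This penalty has a separation property:

> **(S)** If $\Omega(h),\Omega(h')\le L$ and $F_h,F_{h'}$ differ somewhere on a region $V$, then they differ at every point of some $O_i\subseteq V$ with $i\le L$.

Indeed, by symmetry we may assume $j(h)\le j(h')$. Then $h\in N_{j(h')}$, and the definition of $\Omega(h')$ applies. Finally, put

$$q_L=\min\Big\{1,\ \min_{i\le L}\frac{(\mathrm{vol}\otimes\nu)(O_i)}{\mathrm{vol}\,B(0,\rho)}\Big\}>0.$$

### A settled round yields an exact local optimum

Fix $f\in H$ and $L\ge\Omega(f)$. Since $f$ is never discarded, $\Omega(h^k)\le L$ for all $k$. Let $z^k=(\theta^k+\delta^k,\xi^k)$ be the input of the perturbed rollout in round $k$.

We call $O_i$ *pending* in round $k$ if $i\le L$, $O_i\subseteq B(\theta^k,\rho)\times\Xi$, and $O_i$ contains none of $z^1,\dots,z^{k-1}$. A round with no pending set is *settled*.

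Let round $k$ be settled and $l\ge k$. We claim that

$$F_{h^l}=F_f\quad\text{on }B(\theta^k,\epsilon)\times\Xi. \tag{3}$$

Otherwise the two maps differ on a region $Q\times\Xi$ for which $Q$ meets $B(\theta^k,\epsilon)$. The diameter bound gives $Q\subseteq B(\theta^k,\rho)$. By (S), the maps differ everywhere on some $O_i\subseteq Q\times\Xi$ with $i\le L$. This set is not pending, so it contains one of $z^1,\dots,z^{k-1}$. That contradicts $h^l\in H^k$.

By (3), $J_{h^l}=J_f$ on $B(\theta^k,\epsilon)$. Taking $l=k$ shows that $\theta^k\in\mathrm{Opt}(f)$. It follows that $\theta^k\in\mathrm{Opt}(h^l)$ for all $l>k$, so a warm-started optimizer never moves again.

### Few rounds are unsettled

Among the first $k$ rounds, let $I_k$ count the unsettled ones, and let $S_k$ count those whose perturbed input falls in a pending set. A set which has been hit is never pending again, so $S_k\le L$.

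In an unsettled round, conditionally on the past and the current controller, a pending set is hit with probability at least $q_L$. Hence

$$Y_k=2^{-S_k}(1-q_L/2)^{-I_k}$$

is a nonnegative supermartingale with $Y_0=1$. If $I_k\ge K$, then $Y_k\ge2^{-L}(1-q_L/2)^{-K}$. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P\big(\sup\nolimits_kI_k\ge K\big)\le2^L(1-q_L/2)^K\le2^Le^{-q_LK/2}.$$

Every round with $\theta^k\notin\mathrm{Opt}(f)$ is unsettled, which proves (a). If the conclusion of (b) fails, then the first $K$ rounds are all unsettled, which proves (b). This completes the proof of Theorem 4.1. □

**Stopping.** An agent who knows a bound $L\ge\Omega(f)$ can tell from its own experiments whether a round is settled. It can stop at the first such round, and its answer is never wrong.

**Unbounded controllers.** If $\mathrm{loc\_opt}_\epsilon$ is a fixed function, part (a) holds without a bounded $\Theta$, with a penalty that depends on this function and constants that depend on $f$. Take a locally finite cover of $\mathbb R^d$ by cubes as above, and construct a penalty $\Omega_Q$ for each cube separately. Let $\Omega(h)$ be an integer which bounds $\|\mathrm{loc\_opt}_\epsilon(h)\|$ and also $\Omega_Q(h)$ for every $Q$ meeting $B(\mathrm{loc\_opt}_\epsilon(h),\epsilon)$. All controllers $\theta^k$ then have norm at most $\Omega(f)$, so only finitely many cubes matter. The proof, with $l=k$ in (3), applies with $L$ the maximum of $\Omega(f)$ and of $\Omega_Q(f)$ over these cubes.

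### An explicit penalty for ReLU networks

Suppose that $e=0$ and every $F_h$ is continuous and piecewise polynomial with finitely many pieces, as it is for ReLU dynamics and policies. It then suffices to penalize small pieces and high degrees.

Let $\Omega_0(h)$ be the least positive integer $j$ such that every cube $Q$ of our finite cover admits a finite set of polynomial maps of degree at most $j$ with two properties:

- At each point of $Q$, $F_h$ equals one of these maps.
- Each of these maps equals $F_h$ on some ball of radius $1/j$ in $Q$.

Such a $j$ exists, since by continuity pieces with empty interior can be omitted.

**Proposition 4.3.** *In this setting Theorem 4.1 holds for $\Omega_0$, with (1) replaced by $Ce^{-cK}$ for constants $C,c>0$ that depend on $f$.*

*Proof.* Put $j=\Omega_0(f)$. The last two steps of the proof above only need finitely many witnesses on each cube $Q$, for the set $\{\Omega_0\le j\}$ against $F_f$. Let $\mathcal P$ be the set of polynomial maps representing $F_f$ on $Q$.

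Choose finitely many open balls in $Q$ such that every ball of radius $1/j$ in $Q$ contains one of them. Shrink them so that $F_f$ equals a single member of $\mathcal P$ on each. In each ball, choose points which are unisolvent for polynomials of degree at most $j$. Unisolvence is the nonvanishing of a determinant, so it persists when the points vary in small neighborhoods inside the ball. Take these neighborhoods as witnesses.

Suppose that $\Omega_0(h)\le j$ and $F_h$ agrees with $F_f$ somewhere in each of them. Then every piece of $F_h$ agrees with a member of $\mathcal P$ on a unisolvent set, and so belongs to $\mathcal P$. Thus $F_h$ is a continuous selection from $\mathcal P$.

There are only finitely many such selections. Indeed, the subset of $Q$ where the members of $\mathcal P$ take pairwise distinct values is dense and has finitely many components, and a continuous selection uses one member on each component. For each selection other than $F_f$, add the open set where it differs from $F_f$ as a witness. □

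### The perturbation radius must exceed $\epsilon$

In the following examples we scale to $\epsilon=1$ and specify only the functions $J_w$. They are realized by $T=2$, $x_1=0$, $u_t=\theta$, $x_2=J_w(u_1)$ and cost $x_2$. A rollout then amounts to one evaluation of $J_w$.

**Theorem 4.4.** *For every $\rho\le\epsilon$ and $\beta>0$, there is a deterministic tame family, indexed by an interval, with the following property. For every optimizer and every rule for choosing $h^k\in H^k$, possibly randomized and history-dependent,*

$$\mathbb P\big(\theta^k\in\mathrm{Opt}(f)\text{ for some }k\big)\le\beta$$

*for all but countably many $f$ in the family.*

*Proof.* Let $0<\kappa<1$. For $w\in[0,\kappa]$ and $\theta=(a,b)\in\mathbb R^2$, put

$$y=|a-w|-1-b,\qquad J_w(a,b)=b^2-2\min\{(b_+)^2,\ y_+\},$$

where $t_+=\max\{t,0\}$. This family is continuous and semialgebraic.

*The only local optimum is $(w,0)$.* On the unit disc around this point, $J_w=b^2$. At any point with $b\ne0$, an arbitrarily small move lowers the cost:

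- If $b<0$ or $y<0$, decrease $|b|$.
- If $b>0$ and $0\le y<b^2$, increase $|a-w|$.
- If $b>0$ and $y\ge b^2$, increase $b$ and $|a-w|$ while keeping $y\ge b^2$.

A point $(s,0)$ with $s\ne w$ has cost $0$. Its unit disc contains points with $|a-w|>1$ and small $b>0$, where the cost is $-b^2$.

*Revealing points are rarely sampled.* Let $w$ be the true parameter. Call a point *revealing* if $b>0$ and $0<y<b^2$. At all other points the observed value is $b^2$ or $-b^2$. The unperturbed rollouts have $b=0$ and are never revealing. If $\rho<1$, choose $\kappa<1-\rho$. Then no revealing point is ever sampled.

Now let $\rho=1$. Suppose that round $k$ uses the parameter $s$, and put $\Delta=|s-w|$. By symmetry, assume $s\ge w$. Revealing points in the unit disc around $(s,0)$ satisfy $a>w$ and $0<b<\Delta$. Their area is at most $\int_0^\Delta b^2\,db$, so one is sampled with probability at most $\Delta^3/(3\pi)$.

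Compare this with the set

$$E=\{(a,b):\ 0<b<\Delta/4,\ \ \Delta/4<a-w-1-b<\Delta/2\}.$$

It has area $\Delta^2/16$. It lies in the disc, because $0<a-s<1-\Delta/4$ on $E$. A sample in $E$ has $J_w<b^2$, so every parameter $s'$ consistent with it satisfies $|a-s'|>1+b$. Since $a>1>s'$, this gives $s'<a-1-b<w+\Delta/2$.

Such a sample therefore lowers the diameter of the set of consistent parameters by at least $\Delta/2$. The conditional expected decrease of this diameter is thus at least $\Delta^3/(32\pi)$. So in each round, the conditional probability of a revealing sample is at most $32/3$ times the conditional expected decrease. The decreases sum to at most $\kappa$. Hence a revealing point is ever sampled with probability at most $11\kappa$, and we choose $\kappa\le\beta/11$.

*Without revealing points the optimum is missed.* For a finite sequence $\sigma$ of signs, let $\theta_\sigma$ be the controller produced when successive rollouts return $\pm b^2$ according to $\sigma$. Where defined, it is a function of the algorithm's randomness alone, including the perturbations. There are countably many $\sigma$, and the law of each $\theta_\sigma$ has countably many atoms. So for all but countably many $w$, almost surely no $\theta_\sigma$ equals $(w,0)$. □

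### The other assumptions are needed

**Proposition 4.5.** *(a) On some tame family, choosing the consistent parameter of least norm never yields a local optimum, for any $\rho$.*

*(b) If either continuity or definability is dropped from Definition 3.1, there is an uncountable one-parameter family on which every algorithm has success probability zero for all but countably many parameters.*

*Proof.* (a) For $w\in[2/3,1]$, let $r=1-w$ and $J_w(\theta)=|\theta|-3(r-|\theta-2r|)_+$. The only $1$-local optimum is $2r$. Let the true parameter be $w=1$. Any finite data set is consistent with all sufficiently small $r>0$. So the least consistent $w$ has $r>0$, and its controller differs from the true optimum $0$.

(b) It suffices to give families in which $w$ is the only local optimum, and $J_w(\theta)$ always equals one of countably many fixed Borel functions of $\theta$. The last step of the preceding proof then applies to any algorithm, with indices of these functions in place of signs.

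For a semialgebraic example, take $w\in[0,1]$. Let $J_w(\theta)=\theta$ for $\theta\ge w$, and $J_w(\theta)=3-\theta$ for $\theta<w$.

For a continuous example, let $w$ range over a Cantor set, built so that each closed interval contains its two disjoint children in its interior. Let $C_i(w)$ be the interval of generation $i\ge0$ containing $w$. Set $J_w(w)=0$, set $J_w=2^{-i}$ at the endpoints of $C_i(w)$, and interpolate linearly. Outside $C_0$, set $J_w(\theta)=1+\operatorname{dist}(\theta,C_0)$.

This function decreases strictly up to $w$ and increases strictly afterwards. If $C_i(w)=C_i(w')$, then $|J_w-J_{w'}|\le2^{-i}$, which gives joint continuity. Each value $J_w(\theta)$ is given by one of countably many affine functions of $\theta$. □

### Hidden noise and misspecified models

We now drop the assumptions that the noise is recorded and that $f\in H$. A system $f$ is a Markov kernel $P_f(\cdot\mid\theta)$ on trajectories, and it ranges over an arbitrary set $\mathcal F$. Costs lie in $[0,1]$, and $J_f$ is the expected cost.

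We call $\mathcal F$ *dominated* if there is a Markov kernel $P_0$ with $P_f(\cdot\mid\theta)\ll P_0(\cdot\mid\theta)$ for all $f$ and $\theta$. Nondegenerate additive Gaussian noise is an example. Let $\mathcal C$ be a Borel set of controllers which may be returned. For a model-based method, these are the controllers $\mathrm{loc\_opt}_\epsilon(h)$ with $h\in H$.

**Theorem 4.6.** *For dominated $\mathcal F$, the following are equivalent.*

1. *Some algorithm returns $\theta^K\in\mathcal C$ after $K$ rollouts, with $\mathbb P(\theta^K\in\mathrm{Opt}(f))\to1$ for every $f\in\mathcal F$.*
2. *Some probability measure $\mu$ on $\mathcal C$ has $\mu(\mathrm{Opt}(f))>0$ for every $f\in\mathcal F$.*
3. *Some algorithm, which executes only its current controller in $\mathcal C$ and $\epsilon$-perturbations of it, almost surely stays at one point of $\mathrm{Opt}(f)$ from some time on, for every $f\in\mathcal F$.*

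*Only the implication from 1 to 2 needs domination.*

*Proof.* The sets $\mathrm{Opt}(f)$ are Borel by Fubini's theorem. Clearly 3 implies 1.

Assume 1, and let $\mu_K$ be the law of $\theta^K$ when the algorithm runs on $P_0$. By induction on $K$, the law of the history under $f$ is absolutely continuous with respect to its law under $P_0$. Hence $\mu_K(\mathrm{Opt}(f))>0$ for large $K$. The measure $\mu=\sum_{K\ge1}2^{-K}\mu_K$ satisfies 2.

Assume 2. Draw $\theta\sim\mu$ and test it in stages $m=1,2,\dots$. In stage $m$, draw $\delta\sim\mathrm{ball}(\epsilon)$, and execute each of $\theta$ and $\theta+\delta$ a total of $4m^3$ times. If the average cost of $\theta+\delta$ is lower by at least $1/m$, discard $\theta$ and start again with a fresh draw.

Given $\theta$ and $\delta$, Hoeffding's inequality bounds the probability of a one-sided error of $1/m$ in the estimated difference by $e^{-2m}$. So a controller in $\mathrm{Opt}(f)$ is discarded with probability at most $\sum_me^{-2m}<1/2$.

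If $\theta\notin\mathrm{Opt}(f)$, there is an $\eta>0$ with $\mathbb P(J_f(\theta+\delta)\le J_f(\theta)-\eta)\ge\eta$. Each stage $m\ge2/\eta$ then discards $\theta$ with probability at least $\eta/2$, so it is discarded almost surely. Each fresh draw is kept forever with probability at least $\mu(\mathrm{Opt}(f))/2$, and 3 follows. □

For countable $H$, condition 2 says that for each $f$, some model's controller is locally optimal for $f$. No model needs to be correct, and no regularity is required.

For a continuum of systems, the condition can fail even in the linear case. Take $x_2=\theta-w+\omega$ with $w\in[0,1]$, hidden noise $\omega\sim\mathcal N(0,1)$ and cost $1-e^{-x_2^2}$. The only local optimum is $w$, and no probability measure has uncountably many atoms. The noise in Theorem 4.1 therefore has to be recorded.

## 5. Discussion

Alternating between model fitting and local optimization reaches an exact local optimum on tame classes, including non-smooth and overparametrized networks. Two requirements appear which are invisible for finite classes. The fit must penalize models that can hide their errors in small sets, which a norm penalty need not do. The experiments must also extend beyond the neighborhood in which optimality is claimed, although any margin suffices.

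Like the finite result, Theorem 4.1 compares trajectories exactly and does not address the computational cost of fitting. We have not bounded $\Omega(f)$ or $q_L$ in terms of network size, and the covering argument can make them exponentially poor in $d$. It remains open which network classes admit polynomial constants together with an efficiently computable penalty.
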